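# Nonparametric spatial regression under sharp near-epoch dependence conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the near-epoch dependence (NED) coefficients of a random field must decay for the local linear estimator to have the same normal limit as under independence. There are $p$ regressors and the sites lie in $\mathbb R^d$. We assume $2+\delta$ moments, local bounds on one- and two-site densities and conditional moments, standard smoothness conditions, and a sufficiently mixing input. For $L_2$-NED coefficients of order $m^{-\gamma}$, the limit holds for all such triangular arrays and all bandwidths satisfying the usual conditions if and only if $\gamma>d\max(1,1/2+1/p)$. For every polynomial bandwidth rate we also find the exact NED exponent and, under a geometric form of strong mixing, the exact mixing exponent. With three or more regressors and the mean-square optimal bandwidth, the NED coefficients need not be summable over the lattice.

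*JEL classification:* C13, C14, C21

*Keywords:* Local linear estimator; Near-epoch dependence; Random fields; Asymptotic normality; Sharp conditions

## 1. Introduction

Kernel methods suit spatial data because they leave both the regression function and the dependence structure unspecified. Inference rests on the fact that sufficiently weak dependence does not affect the limit distribution. Results of this kind are due to Hallin et al. (2004) and El Machkouri et al. (2017) under strong mixing, and to Robinson (2011) for linear-process errors.

Mixing can fail for simple autoregressions (Andrews, 1984). Lu and Linton (2007), for time series, and Jenish (2012), for heterogeneous fields on irregular lattices, therefore work with near-epoch dependence (NED) on a mixing input. With $p$ regressors, sites in $\mathbb R^d$, $2+\delta$ moments and NED coefficients $O(m^{-\gamma})$, Theorem 1 of Jenish (2012) requires

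$$\gamma>d\Big(\frac32+\frac1p+\frac3\delta+\frac2{\delta p}\Big).\tag{1}$$

Later NED work includes uniform convergence rates (Li et al., 2012; Yuan and Spindler, 2022) and Berry–Esseen bounds for sums (Lu et al., 2026). For stationary functionals of i.i.d. fields and $p=1$, El Machkouri (2014) proves asymptotic normality of the density estimator under a physical dependence condition that forces the NED coefficients to be $o(m^{-5d/2})$. El Machkouri et al. (2020) treat the Nadaraya–Watson estimator under conditions of the same type. To our knowledge, the rate that asymptotic normality actually requires has not been identified.

The present paper identifies it. We keep the moment, density and smoothness assumptions of Jenish (2012), with slightly lighter kernel tails when $p\le2$, and replace (1) by

$$\gamma>d\max\Big(1,\frac12+\frac1p\Big).$$

This bound does not involve $\delta$, and it cannot be lowered if all bandwidths are allowed. For polynomial bandwidths we obtain exact thresholds $\gamma^*$ and $\mu^*$ for the NED and mixing exponents. Exactness refers to the class of triangular arrays satisfying our assumptions: at either threshold we construct an array for which the limit theorem fails. For $p\le2$ the NED counterexample can be taken strictly stationary.

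The gain comes from bounding approximation errors by blocks of sites. In all but a bounded number of sub-blocks, few regressors lie near the point of estimation, and moving distant ones there is costly in the NED norm. The remaining sub-blocks are handled by induction on the scale, in the spirit of multiscale analysis (Fröhlich and Spencer, 1983). We also use three standard devices: joint density bounds at short distances (Tran, 1990), conditional resampling (Jenish, 2012, Lemma B.2), and Bernstein blocks on nested scales (Merlevède et al., 2009).

Section 2 sets out the model. Section 3 gives the limit theorem and a covariance estimator, and Section 4 shows that the conditions are sharp. Proofs are in the Appendices.

## 2. DGP and estimation procedure

We observe $\xi_{in}=(Y_{in},X_{in}^\top)^\top\in\mathbb R^{1+p}$ at the sites $i$ of an arbitrary finite set $\Gamma_n\subset\Gamma$, and write $\hat n=|\Gamma_n|$. Distances between sites are measured by $\rho(i,j)=\max_l|i_l-j_l|$.

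**Assumption 1.** $\Gamma\subset\mathbb R^d$ is countable, and distinct sites are at distance at least 1.

The function $g(v)=E(Y_{in}\mid X_{in}=v)$ does not depend on $i$ or $n$. Fix a point $x$, a kernel $K$ and a bandwidth $b_n$. Put $\mathbf u=(1,u^\top)^\top$ for $u\in\mathbb R^p$, and

$$\varsigma_n=(\hat nb_n^p)^{1/2},\qquad u_{in}=\frac{X_{in}-x}{b_n},\qquad Z_{in}=Y_{in}-g(x)-g'(x)^\top(X_{in}-x).$$

The local linear estimator $(g_n(x),g_n'(x))$ consists of the intercept and slope in the least squares regression of $Y_{in}$ on $X_{in}-x$ with weights $K(u_{in})$. It satisfies

$$\mathbf e_n:=\begin{pmatrix}g_n(x)-g(x)\\ b_n(g_n'(x)-g'(x))\end{pmatrix}=U_n^{-1}W_n,$$

where

$$U_n=\varsigma_n^{-2}\sum_{i\in\Gamma_n}\mathbf u_{in}\mathbf u_{in}^\top K(u_{in}),\qquad W_n=\varsigma_n^{-2}\sum_{i\in\Gamma_n}Z_{in}\mathbf u_{in}K(u_{in}).$$

Let $\varepsilon=\{\varepsilon_{jn},j\in\Gamma\}$ be an input field. For $A\subset\Gamma$, let $\mathfrak F_A(r)=\sigma(\varepsilon_{jn}:\rho(j,A)\le r)$.

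**Definition 1.** $\xi$ is $L_2$-NED on $\varepsilon$ with coefficients $\psi$ if $\|\xi_{in}-E(\xi_{in}\mid\mathfrak F_{\{i\}}(m))\|_2\le\psi(m)$ for all $n$, $i$ and $m\ge1$.

Let $\alpha(A,B)$ be the supremum of $|P(F\cap G)-P(F)P(G)|$ over $F\in\mathfrak F_A(0)$ and $G\in\mathfrak F_B(0)$. Call $A$ and $B$ *$r$-separated* if, for some coordinate $l$, we have $j_l-i_l\ge r$ for all $i\in A$ and $j\in B$.

**Definition 2.** $\varepsilon$ is $(\nu,\mu)$-mixing if $\alpha(A,B)\le C(r'/r)^\nu r^{-\mu}$, uniformly in $n$, whenever $1\le r\le r'$, the sets $A,B\subset\Gamma$ are $r$-separated, and $\operatorname{diam}(A\cup B)\le r'$.

Jenish (2012) assumes $\alpha(A,B)\le C(|A|+|B|)^{\nu_0}\rho(A,B)^{-\mu_0}$. This implies Definition 2 with $\nu=d\nu_0$ and $\mu=\mu_0-d\nu_0$. For $d=1$, ordinary strong mixing at rate $r^{-\mu}$ implies it with $\nu=0$.

## 3. Asymptotic normality and covariance matrix estimation

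**Assumption 2.** Let $q=2+\delta$ with $\delta>0$.

(a) $\sup_{n,i}E|\xi_{in}|^q<\infty$.

(b) $\xi$ is $L_2$-NED on $\varepsilon$ with $\psi(m)\le Cm^{-\gamma}$.

(c) $\varepsilon$ is $(\nu,\mu)$-mixing for some $\nu\ge0$.

(d) $b_n\to0$, $\hat nb_n^p\to\infty$, and $\hat nb_n^p=O(b_n^{-p\tau})$ for some $\tau\in(0,\infty]$. The last requirement is void if $\tau=\infty$.

**Assumption 3.** Let $f_{in}$ and $f_{ijn}$ be the densities of $X_{in}$ and $(X_{in},X_{jn})$, and let $\sigma_{in}^2(v)=\operatorname{Var}(Y_{in}\mid X_{in}=v)$.

(a) $g$ is twice continuously differentiable near $x$.

(b) $f_{in}$ and $\sigma_{in}^2f_{in}$ are continuous at $x$, uniformly in $i$ and $n$. The averages over $\Gamma_n$ of their values at $x$ converge to $\bar f(x)>0$ and $\bar\omega(x)$, respectively.

(c) For some $\theta\in(0,1]$, all $n$, all $i\ne j$, and all $v,v'$ within distance $\theta$ of $x$,

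$$E(1+|Z_{in}|^q\mid X_{in}=v)f_{in}(v)\le C,$$
$$E(1+|Z_{in}Z_{jn}|\mid X_{in}=v,X_{jn}=v')f_{ijn}(v,v')\le C.$$

**Assumption 4.** $K(u)=K(-u)$, $\int K=1$, and $\int uu^\top K(u)du$ is nonsingular. The function $u\mapsto\mathbf uK(u)$ is Lipschitz and is $O(|u|^{-\kappa})$ at infinity, where $\kappa\ge2p$ and $\kappa>p+2$.

Assumption 3 follows from its counterpart in Jenish (2012) and $\bar f(x)>0$. For the continuity of the product, note that $\sigma_{in}^2f_{in}\le Cf_{in}^{\delta/q}$ near $x$. Our only addition is $\kappa>p+2$, which controls the bias and $U_n$, and is automatic if $p\ge3$.

With $t=\min(\tau/2,1)$ and $a_+=\max(a,0)$, define

$$\gamma^*=d\Big[\frac12+\frac1p+\Big(\frac12-\frac1p\Big)_+t+\Big(\frac1{2+2\delta}-\frac1p\Big)_+\min(t,1-t)\Big],$$

$$\mu^*=d\min\Big(\tau,\ 2+\frac2\delta\Big).$$

The main step compares a kernel sum with the sum of independent copies of its terms.

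**Proposition 1.** *Let Assumptions 1 and 2 hold with $\gamma>\gamma^*$ and $\mu>\mu^*$. Let $\phi$ and $L$ be real Lipschitz functions with $|L(u)|\le C(1+|u|)^{-2p}$, and suppose Assumption 3(c) holds with $\phi(\xi_{in})$ in place of $Z_{in}$. Put $\Delta_{in}=\phi(\xi_{in})L(u_{in})$ and $\bar\Delta_{in}=\Delta_{in}-E\Delta_{in}$. Then there is $c>0$ such that, for every $s_0$,*

$$\sup_{|s|\le s_0}\Big|E\prod_{i\in\Gamma_n}e^{\mathbf is\bar\Delta_{in}/\varsigma_n}-\prod_{i\in\Gamma_n}Ee^{\mathbf is\bar\Delta_{in}/\varsigma_n}\Big|=O(b_n^c).$$

The next two lemmata identify the limit.

**Lemma 1.** *Under Assumptions 1–4 with $\gamma>\gamma^*$ and $\mu>\mu^*$, $U_n\to_pU=\bar f(x)\int\mathbf u\mathbf u^\top K(u)du$.*

**Lemma 2.** *Under Assumptions 2(a), 2(d), 3 and 4,*

$$\varsigma_n^{-2}\sum_{i\in\Gamma_n}\operatorname{Var}\big(Z_{in}\mathbf u_{in}K(u_{in})\big)\to\Sigma=\bar\omega(x)\int\mathbf u\mathbf u^\top K^2(u)du,$$

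*and $b_n^{-2}EW_n\to\bar f(x)(B_g(x),\mathbf 0^\top)^\top$, where $B_g(x)=\frac12\int u^\top g''(x)u\,K(u)du$.*

**Theorem 1.** *Let Assumptions 1–4 hold with $\gamma>\gamma^*$ and $\mu>\mu^*$, and put $\mathbf B_n=b_n^{-2}U_n^{-1}EW_n$. Then $\mathbf B_n\to_p(B_g(x),\mathbf 0^\top)^\top$ and*

$$(\hat nb_n^p)^{1/2}\big(\mathbf e_n-b_n^2\mathbf B_n\big)\Longrightarrow N(\mathbf 0,U^{-1}\Sigma U^{-1}).\tag{2}$$

*If $\hat nb_n^{p+4}=O(1)$, then $\mathbf B_n$ may be replaced by its limit.*

For $\tau=\infty$ we have $\gamma^*=d\max(1,1/2+1/p)$ and $\mu^*=d(2+2/\delta)$. The latter is the value to which the mixing condition of Jenish (2012) reduces.

The optimal bandwidth $b_n\asymp\hat n^{-1/(p+4)}$, and every smaller one, allows $\tau=4/p$. If $p\ge3$, this gives $\gamma^*<d$. Theorem 1 then covers fields that violate $\sum_mm^{d-1}\psi(m)<\infty$, a condition imposed even for sample means by Jenish and Prucha (2012). The table compares the thresholds for $d=2$ and $\delta=1$.

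| | $p=1$ | $p=2$ | $p=4$ | $p=8$ |
|---|---|---|---|---|
| NED, condition (1) | 15 | 12 | 10.5 | 9.75 |
| $\gamma^*$, any bandwidth | 3 | 2 | 2 | 2 |
| $\gamma^*$, optimal bandwidth | 3 | 2 | 1.75 | 1.5 |
| Mixing ($\mu$), Jenish (2012) | 8 | 8 | 8 | 8 |
| $\mu^*$, optimal bandwidth | 8 | 4 | 2 | 1 |

Our proof does not rely on the earlier theorem. The double sum that bounds the characteristic function in Appendix C.4 of Jenish (2012) is of order $\hat nb_n^p$ even for independent data, so we do not use that argument.

The covariance estimator proposed there remains consistent. Let

$$\hat f_n(x)=\varsigma_n^{-2}\sum_iK(u_{in}),\qquad\hat\omega_n(x)=\varsigma_n^{-2}\sum_i(Y_{in}-g_n(x))^2K(u_{in}).$$

**Theorem 2.** *Under the assumptions of Theorem 1, $\hat f_n(x)\to_p\bar f(x)$ and $\hat\omega_n(x)\to_p\bar\omega(x)$.*

## 4. Sharpness of the dependence conditions

**Theorem 3.** *Fix $d,p\ge1$, $\delta>0$, $\tau\in(0,\infty)$ and a kernel satisfying Assumption 4. Let $\Gamma=\mathbb Z^d$, $\Gamma_n=\{1,\dots,n\}^d$ and $x=0$, and let $b_n$ be a constant multiple of $\hat n^{-1/(p+p\tau)}$. In each case below there is a data-generating process with $g\equiv0$ that satisfies Assumptions 2(a), 2(d) and 3, and for which (2) fails.*

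*(a) The input is i.i.d. and $\psi(m)=O(m^{-\gamma^*})$.*

*(b) $\psi\equiv0$ and the input is $(d-1,\mu^*)$-mixing.*

*(c) For $p\le2$: the conditions of (a) hold, the field is strictly stationary and does not depend on $n$, and each of $\{X_i\}$ and $\{Y_i\}$ is i.i.d.*

Both thresholds are constant for $\tau\ge2+2/\delta$, so the examples also cover $\tau=\infty$. Hence, for every $\tau$ and every $\nu\ge d-1$, **(2) holds throughout the class defined by Assumptions 1–4 if and only if $\gamma>\gamma^*$ and $\mu>\mu^*$.**

The examples in (a) and (b) are triangular arrays. We do not claim sharpness among stationary fields beyond case (c). For $d\ge2$, the sharpness of $\mu^*$ refers to Definition 2 and not to the stronger condition stated after it.

## Appendix A. Technical lemmata

In this appendix the hypotheses of Proposition 1 hold and $n$ is large. We drop the subscript $n$. The positive constants $C,c$ do not depend on $n$, sites, sets or radii. Put $N=b^{-p}$, so that $\hat n=N\varsigma^2$, and

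$$\Lambda=\frac{2\gamma^*}d-1=\frac2p+\Big(1-\frac2p\Big)_+t+\Big(\frac1{1+\delta}-\frac2p\Big)_+\min(t,1-t)\in\Big[\frac2p,2\Big].$$

Write $Z_i=\phi(\xi_i)$ and $z_i=\max(1,|Z_i|)$. For $A\subset\Gamma_n$, let

$$S_A=\sum_{i\in A}\Delta_i,\qquad R_A(r)=S_A-E(S_A\mid\mathfrak F_A(r)).$$

A set of diameter at most $r\ge1$ has at most $(2r)^d$ sites.

We use the covariance inequalities for variables whose $\sigma$-fields have mixing coefficient $\alpha$ (Davydov, 1968):

$$|\operatorname{Cov}(F,G)|\le C\alpha^{\delta/q}\|F\|_q\|G\|_q,\qquad|\operatorname{Cov}(F,G)|\le C\alpha\|F\|_\infty\|G\|_\infty.$$

**Moments.** If $|X_i-x|\ge\theta$, then $|L(u_i)|\le CN^{-2}$. Together with Assumptions 2(a) and 3(c), this gives

$$Ez_i^q|L(u_i)|\le C/N,\qquad E|\Delta_i\Delta_j|\le C/N^2\quad(i\ne j).\tag{A.1}$$

Hence

$$\|S_A\|_q\le C|A|N^{-1/q},\qquad\|S_A\|_2^2\le C\big(|A|/N+|A|^2/N^2\big),\tag{A.2}$$

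and the same bounds hold for $R_A(r)$.

**A Huber-type size.** Let $\Phi(v)=v^2/(1+|v|/\varsigma)$. This function is convex, $\sqrt\Phi$ is subadditive, and

$$\tfrac12\min(v^2,\varsigma|v|)\le\Phi(v)\le\min(v^2,\varsigma|v|).$$

Thus $[F]=(E\Phi(F))^{1/2}$ satisfies the triangle inequality and is not increased by conditional expectation. If $A$ is partitioned into sets $B$ and $r'\le r$, then $S_A-\sum_BR_B(r')$ is $\mathfrak F_A(r)$-measurable, so

$$[R_A(r)]\le2\Big[\sum_BR_B(r')\Big].\tag{A.3}$$

Our aim is to bound

$$\Psi(r)=\sup\big\{N[R_A(r)]^2/|A|:\ \emptyset\ne A\subset\Gamma_n,\ \operatorname{diam}A\le r\big\}.$$

**Resampling.** Let $\mathfrak F$ be the $\sigma$-field of the original probability space. Given $A$ and $r$, draw $(\xi_i')_{i\in A}$, conditionally on $\mathfrak F$, from the conditional law of $(\xi_i)_{i\in A}$ given $\mathfrak F_A(r)$. Primes mark functions of this copy, which has the same joint law as $(\xi_i)_{i\in A}$. With $D_i=|\xi_i-\xi_i'|$,

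$$R_A(r)=E\Big(\sum_{i\in A}(\Delta_i-\Delta_i')\Bigm|\mathfrak F\Big),\qquad\|D_i\|_2\le Cr^{-\gamma}.\tag{A.4}$$

Since $\phi$ is Lipschitz and $L$ is bounded and Lipschitz,

$$|\Delta_i-\Delta_i'|\le CD_i+C\min(z_i,z_i')\min(1,D_i/b).\tag{A.5}$$

**Admissible radii.** Call $r$ *admissible* if $r^d\ge N^{1-2\eta}$. Since $2\gamma>d(1+\Lambda)$ and $\mu>\mu^*$, we can fix $\eta\in(0,1/4)$ so small that all admissible $r$ satisfy

$$(N^{2\eta}r^d)^{1+\Lambda}r^{-2\gamma}\le N^{-4\eta},\tag{A.6}$$

$$\min\big\{r^d(Nr^{\eta-\mu})^{\delta/q},\ N^\eta\varsigma^2r^{\eta-\mu}\big\}\le Cr^{-c}.\tag{A.7}$$

In (A.7), use the first term if $\mu>d(2+2/\delta)$ and the second if $\mu>d\tau$.

**Lemma A.1.** *For all $r,y\ge1$,*

$$E(\Delta_i-\Delta_i')^2\le C\big(y^2N^{2/p}r^{-2\gamma}+y^{-\delta}/N\big).\tag{A.8}$$

*If $r$ is admissible and $|A|\le N^{1-\eta}$, then $ER_A(r)^2\le C|A|N^{-1-c}$.*

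*Proof.* If $\min(z_i,z_i')\le y$, then (A.5) gives $|\Delta_i-\Delta_i'|\le CyD_i/b$. Otherwise

$$(\Delta_i-\Delta_i')^2\le2\Delta_i^2\mathbf 1\{z_i>y\}+2\Delta_i'^2\mathbf 1\{z_i'>y\},$$

and (A.1) applies. This proves (A.8). For $y=N^\eta$ and admissible $r$, its right side is at most $CN^{-1-c}$ by (A.6).

For nonnegative numbers, $(a_i-a_i')(a_j-a_j')\le a_ia_j+a_i'a_j'$. Apply this separately to the positive and negative parts of the $\Delta_i$. By (A.4) and (A.1),

$$ER_A(r)^2\le C\sum_{i\in A}E(\Delta_i-\Delta_i')^2+C|A|^2/N^2\le C|A|N^{-1-c}.\qquad\square$$

**Lemma A.2.** *Let $r$ be admissible and $\operatorname{diam}B\le r$. There is an event $H_B\in\mathfrak F_B(r)$ such that*

$$P(H_B)\le N^{-\eta},\qquad E\,\Phi(R_B(r))\mathbf 1_{H_B^c}\le C|B|N^{-1-\eta}.$$

*Proof.* Put

$$T=\max(1,|B|/N),\qquad\varrho^p=N^\eta T^{1/2},\qquad z_*=N^\eta\varsigma^{1/(1+\delta)}.$$

*Step 1. Two deterministic bounds.* For $b\le\ell\le1$ and $1\le z\le z_*$,

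$$\min\{N\ell^pz^{-1-\delta},\varsigma\}\,z\ell^{-2}\le\Theta:=CN^{\Lambda+\eta}.\tag{A.9}$$

If $p\le2$ or $t=1$, the left side is at most $N\ell^{p-2}\le N^{\max(1,2/p)}=N^\Lambda$.

Otherwise $\varsigma\le CN^t$, and for every $\beta\in[0,1]$ the left side is at most

$$N^\beta\varsigma^{1-\beta}\ell^{p\beta-2}z^{1-\beta(1+\delta)}.$$

Taking $\beta=2/p$ gives (A.9) with $t$ in place of $\min(t,1-t)$ in $\Lambda$. This suffices unless $1/(1+\delta)>2/p$. In that case $\beta=1/(1+\delta)$ gives (A.9) with $1-t$ in place of $\min(t,1-t)$. So (A.9) holds in all cases.

We also have

$$T^{1/2}N^{2/p}\le C(TN)^\Lambda.\tag{A.10}$$

This is clear if $\Lambda\ge1/2$. Otherwise $p>2$, $t<1$ and $T\le\varsigma^2\le CN^{2t}$, so $T^{1/2-\Lambda}\le CN^{t(1-2/p)}\le CN^{\Lambda-2/p}$.

*Step 2. A pointwise bound.* Let $\ell_i=\min\{1,\max(b,|X_i-x|)\}$ and define

$$a_i^2=z_i^2b^{-2}\mathbf 1\{|u_i|\le2\varrho\}+\Theta N^{-1}z_i^q\ell_i^{-p},$$

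$$\tilde\Delta_i=|\Delta_i|\mathbf 1\{|u_i|>\varrho\},\qquad\hat\Delta_i=|\Delta_i|\mathbf 1\{z_i>z_*\}.$$

Resample with the set $B$ and radius $r$. Omitting the index $i$, we claim that

$$|\Delta-\Delta'|\le Ca'D+C\Theta\varsigma^{-1}D^2+(\tilde\Delta+\tilde\Delta')+(\hat\Delta+\hat\Delta').\tag{A.11}$$

If $\min(z,z')>z_*$, the last bracket suffices. If $|u'|\le2\varrho$, the first term suffices by (A.5). If $|u'|>2\varrho$ and $|u|>\varrho$, the first bracket suffices.

In the remaining case $|u|\le\varrho$ and $|u'|>2\varrho$, so $D\ge\ell'/2$. Moreover $\min(z,z')\le\bar z:=\min(z',z_*)$. Thus (A.5) gives

$$|\Delta-\Delta'|\le C\bar zD/\ell'\le C\bar zD^2/\ell'^2.$$

By (A.9), either $\bar z/\ell'^2\le\Theta/\varsigma$, or $\bar z^2/\ell'^2\le\Theta N^{-1}\bar z^q\ell'^{-p}\le a'^2$. This proves (A.11).

*Step 3. Expectations.* Assumptions 2(a) and 3(c) give $Ez_i^q\ell_i^{-p}\le C\log N$ and $Ez_i^2\mathbf 1\{|u_i|\le2\varrho\}\le C\varrho^p/N$. By (A.10), the variable $M_B=\sum_{i\in B}E(a_i^2\mid\mathfrak F_B(r))$ therefore satisfies

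$$EM_B\le C|B|N^{2\eta-1}(TN)^\Lambda.$$

Set $H_B=\{M_B>N^\eta EM_B\}$. Markov's inequality gives $P(H_B)\le N^{-\eta}$.

Insert (A.11) into (A.4). By the conditional Cauchy–Schwarz inequality, the first term contributes at most $C\{M_B\sum_iE(D_i^2\mid\mathfrak F)\}^{1/2}$. Use $\Phi(v)\le v^2$ for the first and third terms of (A.11), and $\Phi(v)\le\varsigma|v|$ for the other two. Then

$$E\,\Phi(R_B(r))\mathbf 1_{H_B^c}\le C\Big\{(N^\eta EM_B+\Theta)|B|r^{-2\gamma}+\Big\|\sum_{i\in B}\tilde\Delta_i\Big\|_2^2+\varsigma\sum_{i\in B}E\hat\Delta_i\Big\}.$$

We check that each of the three terms is $O(|B|N^{-1-\eta})$.

For the first, $|B|\le TN\le CN^{2\eta}r^d$. It is therefore at most $C(|B|/N)N^{3\eta}(TN)^{1+\Lambda}r^{-2\gamma}$, and (A.6) applies.

For the second, $\int_{|u|>\varrho}|L|\le C\varrho^{-p}$. Also $|L(u_i)|\le C\varrho^{-p}/N$ when $|u_i|>\varrho$ and $|X_i-x|\ge\theta$. Splitting the sum according to whether $|X_i-x|<\theta$ bounds this term by

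$$C(|B|/N)(\varrho^{-p}+T\varrho^{-2p})\le C|B|N^{-1-\eta}.$$

For the third, (A.1) gives $\varsigma E\hat\Delta_i\le C\varsigma z_*^{-1-\delta}/N\le CN^{-1-\eta}$. $\square$

**Lemma A.3.** *There is $\beta_1>0$ such that $\Psi(r)\le CN^{\beta_1}r^{-c}$ for all $r\ge1$.*

*Proof.* If $\tau<\infty$, then $|A|\le\hat n\le CN^{1+\tau}$. The claim follows from $ER_A(r)^2\le|A|^2\max_iE(\Delta_i-\Delta_i')^2$ and (A.8) with $y=r^{\gamma/2}$.

If $\tau=\infty$, then $\gamma>d$ and $\mu\delta/q>d$. For $y\ge1$, put $h_i=(|Z_i|-y)_+$. Then $Eh_i\le Cy^{-1-\delta}$ and $Eh_i^2\le Cy^{-\delta}$. Also $h_i$ is a Lipschitz function of $\xi_i$, with a constant free of $y$.

For $m=\rho(i,j)\ge3$, approximate $h_i$ and $h_j$ by their conditional expectations on neighborhoods of radius $m/3$. These neighborhoods are $m/3$-separated, so

$$|\operatorname{Cov}(h_i,h_j)|\le C\min\{y^{-\delta},\ m^{-\gamma}+m^{-\mu\delta/q}\}.$$

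Hence $\sum_j|\operatorname{Cov}(h_i,h_j)|\le Cy^{-c}$. By (A.5), $|\Delta_i-\Delta_i'|\le CyD_i/b+Ch_i'$. Thus, for $\operatorname{diam}A\le r$,

$$ER_A(r)^2/|A|\le C\big(y^2N^{2/p}r^{d-2\gamma}+r^dy^{-2-2\delta}+y^{-c}\big).$$

Take $y=r^{d/2}$. $\square$

**Lemma A.4.** *$\Psi(r)\le Cr^{-c}$ for all admissible $r$.*

*Proof.* By Lemma A.3, there is $\beta_0$ such that the claim holds for $r\ge N^{\beta_0}$. Let $r\le N^{\beta_0}$ be admissible. Put $j_0=\lceil\beta_0\mu/\eta\rceil$ and $J=4^dj_0$. We show that, for every fixed integer $k\ge2$,

$$\Psi(kr)\le8J\,\Psi(r)+C_kN^{-c_0},\tag{A.12}$$

where $c_0>0$ does not depend on $k$.

Let $\operatorname{diam}A\le kr$. By Lemma A.1 we may assume $|A|>N^{1-\eta}$. A grid of half-open cubes of side $r$ divides $A$ into at most $(k+1)^d$ sets $B$. Let $\mathcal E$ be the event that more than $J$ of the events $H_B$ occur.

On $\mathcal E$, some $j_0$ of the corresponding cubes have grid indices congruent modulo 4. Any family of two or more such cubes splits into two nonempty subfamilies whose $r$-neighborhoods are $r$-separated. Repeated use of Definition 2 and a union bound give

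$$P(\mathcal E)\le C_k(N^{-j_0\eta}+r^{-\mu})\le C_kr^{-\mu}.$$

Write $\Phi_B=\Phi(R_B(r))$. Subadditivity of $\sqrt\Phi$ and the Cauchy–Schwarz inequality yield

$$\Phi\Big(\sum_BR_B(r)\Big)\le2J\sum_B\Phi_B+2(k+1)^d\sum_B\Phi_B\big(\mathbf 1_{H_B^c}+\mathbf 1_{\mathcal E}\big).$$

Lemma A.2 bounds the terms with $H_B^c$. For those with $\mathcal E$, Hölder's inequality gives

$$E\Phi_B\mathbf 1_{\mathcal E}\le\min\big\{\|R_B(r)\|_q^2P(\mathcal E)^{\delta/q},\ \varsigma\|R_B(r)\|_2P(\mathcal E)^{1/2}\big\}.$$

By (A.2), $|A|/N>N^{-\eta}$ and (A.7),

$$\sum_BE\Phi_B\mathbf 1_{\mathcal E}\le C_k\frac{|A|}N\min\big\{r^d(Nr^{-\mu})^{\delta/q},(N^\eta\varsigma^2r^{-\mu})^{1/2}\big\}\le C_k|A|N^{-1-c}.$$

Now (A.3) gives (A.12).

Write $r=k^hr_0$, with $h\ge0$ an integer and $N^{1-2\eta}\le r_0^d<k^dN^{1-2\eta}$. For large $n$, sets of diameter at most $r_0$ have at most $N^{1-\eta}$ sites. Lemma A.1 thus gives $\Psi(r_0)\le CN^{-c_0}$, after decreasing $c_0$ if necessary. Since $h\le\beta_0\log N/\log k$, iterating (A.12) gives

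$$\Psi(r)\le C_kN^{\beta_0\log(8J)/\log k-c_0}.$$

Fix $k$ so large that the exponent is at most $-c_0/2$, and recall that $r\le N^{\beta_0}$. $\square$

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 1

We may assume $s_0\ge1$. Let $\bar S_A=S_A-ES_A$. Define $\chi(r)$ as the supremum of

$$\frac{\hat n}{|A|}\Big|Ee^{\mathbf is\bar S_A/\varsigma}-\prod_{i\in A}Ee^{\mathbf is\bar\Delta_i/\varsigma}\Big|\tag{B.1}$$

over $|s|\le s_0$ and nonempty $A\subset\Gamma_n$ with $\operatorname{diam}A\le r$. Put

$$\langle F\rangle=\|\min(|F|/\varsigma,1)\|_2,\qquad\mathcal C(F,G)=Ee^{\mathbf is(F+G)/\varsigma}-Ee^{\mathbf isF/\varsigma}Ee^{\mathbf isG/\varsigma}.$$

The functional $\langle\cdot\rangle$ satisfies the triangle inequality, and $\langle F\rangle^2\le2[F]^2/\varsigma^2$. By the Cauchy–Schwarz inequality,

$$|\mathcal C(F,G)-\mathcal C(F',G')|\le C\big(\langle F-F'\rangle\langle G\rangle+\langle F'\rangle\langle G-G'\rangle\big).\tag{B.2}$$

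By (A.1), the product in (B.1) is within $C|A|/\hat n$ of 1. Since $\min(v^2,1)\le C\int_0^1(1-\cos sv)ds$, it follows that

$$\langle\bar S_A\rangle^2\le C(1+\chi(r))|A|/\hat n\qquad\text{if }\operatorname{diam}A\le r.\tag{B.3}$$

*Step 1. Small sets.* Centering does not change (B.1), and $|\mathcal C(F,G)|\le C\varsigma^{-2}(E|FG|+E|F|E|G|)$. Adding one site at a time and using (A.1) bounds (B.1) by $C|A|/N$. This is at most $CN^{-\eta}$ if $|A|\le N^{1-\eta}$. In particular, $\chi(r_1)\le CN^{-\eta}$ for $r_1=N^{(1-\eta)/d}/2$.

*Step 2. Cutting a large set.* Let $r\ge r_1$, $\operatorname{diam}A\le3r/2$ and $|A|>N^{1-\eta}$. Put $w=r^{1-\epsilon}$. For a small enough fixed $\epsilon>0$, both $r$ and $w$ are admissible, and

$$(r/w)^\nu w^{-\mu}\le r^{\eta-\mu},\qquad(r/w)^d\Psi(w)\le Cr^{-c},$$

the latter by Lemma A.4.

Enclose $A$ in a cube of side $3r/2$. In each coordinate direction, the middle third contains $\lfloor r/(6w)\rfloor$ disjoint slabs of width $3w$. Choose one that holds at most $C|A|w/r$ sites of $A$. Cutting along the midplanes of the chosen slabs divides $A$ into $2^d$ sets $A_j$ of diameter at most $r$.

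Let $A_j^\circ$ be $A_j$ with the slabs removed, and let $V_j=E(\bar S_{A_j^\circ}\mid\mathfrak F_{A_j^\circ}(w))$. Then

$$\bar S_{A_j}-V_j=\bar S_{A_j\setminus A_j^\circ}+R_{A_j^\circ}(w).$$

Divide $A_j^\circ$ into at most $C(r/w)^d$ sets of diameter at most $w$. By (A.3),

$$[R_{A_j^\circ}(w)]^2\le C(r/w)^d\Psi(w)|A|/N.$$

Together with (B.3), this gives

$$\langle\bar S_{A_j}-V_j\rangle^2\le C(1+\chi(r))r^{-c}\frac{|A|}{\hat n},\qquad\langle\bar S_{A_j}\rangle^2+\langle V_j\rangle^2\le C(1+\chi(r))\frac{|A|}{\hat n}.\tag{B.4}$$

*Step 3. Decoupling.* Perform the cuts one coordinate at a time. The difference

$$Ee^{\mathbf is\bar S_A/\varsigma}-\prod_jEe^{\mathbf is\bar S_{A_j}/\varsigma}$$

is then bounded by $2^d-1$ terms $|\mathcal C(F,G)|$, where $F$ and $G$ are sums of the $\bar S_{A_j}$ on opposite sides of a cut.

Let $F'$ and $G'$ be the corresponding sums of the $V_j$. They depend on inputs in $w$-separated sets whose union has diameter at most $Cr$. The mixing coefficient of these sets is at most $Cr^{\eta-\mu}$. The covariance inequalities, (A.2) and (A.7) give

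$$|\mathcal C(F',G')|\le C\min\Big\{\frac{|A|^2r^{(\eta-\mu)\delta/q}}{N^{2/q}\varsigma^2},\ r^{\eta-\mu}\Big\}\le Cr^{-c}\frac{|A|}{\hat n},$$

where we used $|A|\le Cr^d$ and $\hat n/|A|\le N^\eta\varsigma^2$. By (B.2) and (B.4),

$$|\mathcal C(F,G)|\le C(1+\chi(r))r^{-c}|A|/\hat n.$$

Factorizing within each $A_j$ adds an error of at most $\chi(r)\sum_j|A_j|/\hat n=\chi(r)|A|/\hat n$. With Step 1, we obtain

$$1+\chi(3r/2)\le\max\big\{1+CN^{-\eta},\ (1+\chi(r))(1+Cr^{-c})\big\}.$$

Iterating from $r_1$ gives $\sup_r\chi(r)\le CN^{-c}$. Take $A=\Gamma_n$. $\square$

### B.2. Proofs of Lemmata 1 and 2

Let $\sup_{n,i}E|F_i|<\infty$ and $|L(u)|\le C(1+|u|)^{-p-1}$, and put $h_i(v)=E(F_i\mid X_i=v)f_i(v)$. Then

$$\varsigma^{-2}\sum_iEF_iL(u_i)=\int_{|u|<\theta/b}\hat n^{-1}\sum_ih_i(x+bu)L(u)du+O(b).\tag{B.5}$$

Take $F_i=1$ and $F_i=Z_i^2$. Assumption 3 and dominated convergence give $EU_n\to U$ and the first claim of Lemma 2. The squared means are negligible by (A.1).

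For the bias, $E(Z_i\mid X_i=x+bu)=\frac12b^2u^\top g''(x)u+o(b^2)$ for fixed $u$. This conditional mean is bounded by $Cb^2|u|^2$ for $|u|<\theta/b$, after decreasing $\theta$ if necessary. The region $|u|\ge\theta/b$ contributes $O(b^{\kappa-p})=o(b^2)$ to $EW_n$. Dominated convergence and the symmetry of $K$ complete the proof of Lemma 2.

For a bounded Lipschitz $\phi$, the density condition in Proposition 1 follows from Assumption 3(c). Applying the proposition at $s/\varsigma$ gives $Ee^{\mathbf is\bar S_{\Gamma_n}/\varsigma^2}\to1$, that is,

$$\varsigma^{-2}\sum_i\bar\Delta_i\to_p0.\tag{B.6}$$

Take $\phi=1$. Let $L$ be an entry of $\mathbf u\mathbf u^\top K(u)$ multiplied by a compactly supported Lipschitz cutoff, with values in $[0,1]$ and equal to 1 on $|u|\le m$. By (B.5), the discarded part of $U_n$ has $L_1$-norm at most $Cm^{p+1-\kappa}+O(b)$. Letting $n\to\infty$ and then $m\to\infty$ proves Lemma 1. $\square$

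### B.3. Proof of Theorem 1

Fix $\mathbf c\in\mathbb R^{p+1}$. Apply Proposition 1 with $\phi(\xi_i)=Z_i$ and $L(u)=\mathbf c^\top\mathbf uK(u)$, so that $\varsigma\mathbf c^\top(W_n-EW_n)=\bar S_{\Gamma_n}/\varsigma$.

By (A.1), $\varsigma^{-q}\sum_iE|\bar\Delta_i|^q\le C\varsigma^{-\delta}\to0$. By Lemma 2 and Lyapunov's theorem, the product of the marginal characteristic functions tends to $\exp(-s^2\mathbf c^\top\Sigma\mathbf c/2)$. Hence $\varsigma(W_n-EW_n)\Rightarrow N(\mathbf 0,\Sigma)$.

Since $\mathbf e_n-b^2\mathbf B_n=U_n^{-1}(W_n-EW_n)$, Lemmata 1 and 2 give (2) and the limit of $\mathbf B_n$. If $\hat nb^{p+4}=O(1)$, then $\varsigma b^2=O(1)$, which gives the last claim. $\square$

### B.4. Proof of Theorem 2

The estimator $\hat f_n(x)$ is the first entry of $U_n$, so Lemma 1 applies.

Let $\tilde Y_i=Y_i-g(x)$. By (B.5), the mean of $\varsigma^{-2}\sum_i\tilde Y_i^2K(u_i)$ tends to $\bar\omega(x)$. Apply (B.6) with $\phi(\xi_i)=\min(\tilde Y_i^2,m)$ and $L=K$. As in (A.1), $E|\tilde Y_i|^q|K(u_i)|\le C/N$, so the discarded part has $L_1$-norm $O(m^{-\delta/2})$. Hence $\varsigma^{-2}\sum_i\tilde Y_i^2K(u_i)\to_p\bar\omega(x)$.

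Replacing $g(x)$ by $g_n(x)$ changes this by $o_p(1)$, because $g_n(x)\to_pg(x)$ and $\varsigma^{-2}\sum_i(1+|\tilde Y_i|)|K(u_i)|=O_p(1)$. $\square$

## Appendix C. Proofs for Section 4

Choose a closed ball $\mathbb B\not\ni0$ on which $K\ge k_0>0$. Let $I\supset\mathbb B$ be a ball centered at 0, and let $f_0=1/\operatorname{vol}(I)$. The constant $M$ is large and fixed. Only constants written $C_M$ may depend on it. Note that $\hat n\asymp N^{1+\tau}$.

In every example $X_i$ is uniform on $I$, $E(Y_i\mid X_i)=0$, $\bar\omega(0)=f_0$ and $U_n\to_pU$. Consequently, (2) would imply

$$S/\varsigma\Rightarrow N\Big(0,f_0\int K^2\Big),\qquad S=\sum_iY_iK(u_i).\tag{C.1}$$

The observations will be conditionally independent given a $\sigma$-field $\mathfrak G$. We shall show that, along a subsequence,

$$P\big(|E(S\mid\mathfrak G)|\ge c\sqrt M\,\varsigma\big)\ge c.\tag{C.2}$$

Conditional independence and (B.5) give

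$$E\big(S-E(S\mid\mathfrak G)\big)^2\le\sum_iEY_i^2K^2(u_i)\le C\varsigma^2$$

for large $n$. Thus (C.2) gives $P(|S|\ge c\sqrt M\varsigma/2)\ge c-C/M$, which contradicts (C.1) for large $M$.

### C.1. Proof of Theorem 3(a) and (b)

*Step 1. Construction.* Tile $\mathbb Z^d$ by cubes $Q$ of side $m=\lceil(MN)^{1/d}\rceil$. Give the cubes i.i.d. states $\zeta_Q\in\{-1,0,1\}$ with $P(\zeta_Q=1)=P(\zeta_Q=-1)=\pi/2$. Let $\mathfrak G$ be generated by the states. Independently, each site has a fair sign $\epsilon_i$, a variable $V_i$ uniform on $\mathbb B$, and a mark that is present with probability $\lambda$.

- In (a), a site $i\in Q$ is *special* if it is marked. Then $Y_i=z\epsilon_i$. Its regressor is $X_i=bV_i$ if $\epsilon_i=\zeta_Q$, and $X_i=\ell V_i$ otherwise.
- In (b), a site $i\in Q$ is *special* if it is marked and $\zeta_Q\ne0$. Then $Y_i=z\zeta_Q$ and $X_i=bV_i$.

Let $h$ be the sub-density of $X_i$ on the event that $i$ is special. At every other site, $Y_i=\epsilon_i$, and $X_i$ is drawn independently from the density on $I$ proportional to $f_0-h$. Then $X_i$ is uniform on $I$, and $(X_i,Y_i)$ has the same law as $(X_i,-Y_i)$.

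The parameters are as follows, with $c_1$ a small constant.

- In (a) with $p\le2$, take $z=\pi=1$, $\lambda=c_1/N$ and $\ell=C_1b$, where $|K|\le k_0/2$ on $C_1\mathbb B$.
- In (a) with $p>2$, put $y=\min(t,1-t)$ if $p>2+2\delta$, and $y=0$ otherwise. Take
$$z=N^{y/(1+\delta)},\qquad\ell^p=N^{t+y-1},\qquad\lambda=c_1\ell^pz^{-q},\qquad\pi=M^2N^{-2t}.$$
- In (b), put $a=\mu^*/d$. Take
$$\lambda=\min(1,N^{a/2-1}),\qquad z=\max(1,N^{a/2-1}),\qquad\pi=M^2N^{-a}.$$

In all cases $z=1$ or $z\to\infty$. For large $M$ and $n$,

$$c\le\pi\lambda^2z^2N^2\le C_M,\qquad\pi\hat n/m^d\ge3,\qquad h\le\min(f_0/2,\ C_Mz^{-q}).\tag{C.3}$$

The first two relations follow by substitution.

For the third, in (a) we have $h\le C\lambda(\ell^{-p}+\pi N)$. This is at most $Cc_1$ if $p\le2$. If $p>2$, it is at most $(Cc_1+C_MN^{y-t})z^{-q}$, and $N^{y-t}z^{-q}\to0$.

In (b) we have $h\le C\lambda\pi N$. This is at most $C_MN^{-a/2}$ if $a\le2$. If $a>2$, it is at most $C_Mz^{-q}z^\delta/N$, and $z^\delta\le N$.

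For the finitely many remaining $n$, use i.i.d. data with $X_i$ uniform on $I$ and $Y_i=\epsilon_i$.

*Step 2. Moments and densities.* We have $E(|Y_i|^q\mid X_i=v)f_0\le f_0+z^qh(v)\le C_M$, and $\sigma_i^2(v)f_0=f_0+(z^2-1)h(v)$. The term $(z^2-1)h$ vanishes near 0 for each $n$ and tends to 0 uniformly. So Assumption 3(b) holds with $\bar\omega(0)=f_0$.

Given $\mathfrak G$, the sites are independent. The conditional density of $X_i$, weighted by $1+|Y_i|$, is at most $C(1+|\zeta_Q|\lambda zN)$. The two-site expression in Assumption 3(c) is therefore at most $C(1+\pi\lambda^2z^2N^2)\le C_M$.

The cubes are independent and have at most $C_MN$ sites each. Applying (A.2) to each cube gives (B.6) for $\phi=1$, and hence $U_n\to_pU$ as in Section B.2.

*Step 3. Dependence.* In (a), let $\varepsilon_i$ collect the variables of site $i$ together with an independent state variable. Let $\zeta_Q$ be the state variable at a fixed corner of $Q$. The input is i.i.d., and $\psi(r)=0$ for $r\ge m$.

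For $r<m$, compare $\xi_i$ with the value it would take if $\zeta_Q=0$, which is a function of $\varepsilon_i$. They differ with probability at most $\lambda\pi$, and by at most $C\ell$. Substituting the parameters gives

$$\psi(r)^2\le C\lambda\pi\ell^2\le C_MN^{-1-\Lambda}\le C_Mr^{-2\gamma^*}.$$

In (b), take $\varepsilon_i=\xi_i$, so that $\psi\equiv0$. Let $A$ and $B$ be $r$-separated with $\operatorname{diam}(A\cup B)\le r'$. No cube meets both sets if $r\ge m$, and otherwise at most $C(1+r'/m)^{d-1}$ cubes do.

The data in a cube are i.i.d. when its state is 0. So their joint law on $A\cap Q$ and $B\cap Q$ is within $C\pi$, in total variation, of the product of the two marginal laws. These distances add over the independent cubes. Since $\pi\le C_Mm^{-\mu^*}$, we get $\alpha(A,B)\le C_M(r'/r)^{d-1}r^{-\mu^*}$.

*Step 4. Failure of the limit.* We have

$$E(S\mid\mathfrak G)=\lambda z\beta\sum_Q|Q\cap\Gamma_n|\,\zeta_Q.$$

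Here $\beta=\frac12E\{K(V_i)-K(\ell V_i/b)\}$ in (a), and $\beta=EK(V_i)$ in (b). In both cases $\beta\ge k_0/4$ for large $n$.

Since $m/n\to0$, the last sum has variance $v\sim\pi\hat nm^d$. By (C.3), $v\ge m^{2d}$, so its fourth moment is at most $m^{2d}v+3v^2\le4v^2$. Also $\lambda^2z^2v\ge cM\varsigma^2$ by (C.3). The Paley–Zygmund inequality, $P(F^2\ge EF^2/2)\ge(EF^2)^2/(4EF^4)$, now gives (C.2). $\square$

### C.2. Proof of Theorem 3(c)

Let $\mathbb B'=\mathbb B+e$ be a translate of $\mathbb B$, disjoint from $\mathbb B\cup\{0\}$, on which $|K|\le k_0/2$. Choose a subsequence $n_k$ so sparse that $b_{(k)}:=b_{n_k}$ satisfies $b_{(k+1)}\le b_{(k)}/2$ and the sets $E_k=b_{(k)}(\mathbb B\cup\mathbb B')$ are disjoint subsets of $I$. Put $m_k=\lceil(Mb_{(k)}^{-p})^{1/d}\rceil$.

Let the i.i.d. input $\varepsilon_i$ consist of independent components: $V_i$ uniform on $I$, a fair sign $Y_i$, and standard normal variables $w_{ki}$, $k\ge1$. Let $\mathfrak G$ be generated by all the $w_{ki}$, and put

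$$\zeta_{ki}=\operatorname{sign}\sum_{j:\rho(i,j)\le m_k}w_{kj}.$$

If $V_i\notin\bigcup_kE_k$, set $X_i=V_i$. If $V_i\in E_k$, shift $V_i$ by $0$ or $\pm b_{(k)}e$ to obtain a point $X_i$ that lies in $b_{(k)}\mathbb B$ when $Y_i=\zeta_{ki}$, and in $b_{(k)}\mathbb B'$ otherwise.

This field is strictly stationary. Given $\mathfrak G$, the sites are independent and $X_i$ is uniform on $I$. Hence $\{X_i\}$ is i.i.d., and $U_n\to_pU$. Since $|Y_i|=1$ and $E\zeta_{ki}=0$, we have $g\equiv0$, and Assumptions 2(a) and 3 hold.

Undoing the shifts at the levels with $m_k>r$ leaves an $\mathfrak F_{\{i\}}(r)$-measurable variable. Therefore

$$\psi(r)^2\le C\sum_{k:m_k>r}b_{(k)}^{p+2}\le C_Mr^{-d(1+2/p)}=C_Mr^{-2\gamma^*}.$$

Take $n=n_k$. Then $E(S\mid\mathfrak G)=\sum_l\beta_l\sum_{i\in\Gamma_n}\zeta_{li}$ with nonrandom $\beta_l$, and $\beta_k\ge c/N$. The terms indexed by $l$ are independent and symmetric.

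By the arcsine formula for Gaussian signs, $E\zeta_{ki}\zeta_{kj}\ge0$ for all $i,j$, and $E\zeta_{ki}\zeta_{kj}\ge c$ when $\rho(i,j)\le m_k$. So $\sum_i\zeta_{ki}$ has variance at least $c\hat nm_k^d$. Its terms are bounded, centered and $2m_k$-dependent, so its fourth moment is at most $C(\hat nm_k^d)^2$.

By the Paley–Zygmund inequality, the $k$th term exceeds $c\sqrt M\varsigma$ in absolute value with probability at least $c$. Adding the other terms, whose sum is independent of it and symmetric, at most halves this probability. This proves (C.2). $\square$
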